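# Asymptotic Convergence of the Proximal Point Algorithm without a Growth Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for the proximal point algorithm, applied to a maximal monotone operator $T$ in a real Hilbert space, are usually derived from a growth condition on $T^{-1}$ at $0$. We determine how fast the algorithm can be when no such condition holds, with any modulus. Errors obey Luque's criterion $(A_r)$, $r\ge1$, with arbitrary summable tolerances.

If the solution set is nonempty, bounded and finite-dimensional, then along some admissible sequence the distance $d_k$ to this set is not $o(k^{-r/(2-r)})$ when $r<2$, does not decrease superlinearly when $r=2$, and has order at most $(\sqrt{1+4r}-1)/2$ when $r>2$. For parameters bounded away from $0$ and $\infty$, explicit convex functions on $\ell^2$ reach these speeds along every admissible sequence. For another function without a growth condition, the exact algorithm terminates from every starting point.

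For such parameters and a unique solution, $d_{k+1}=o(d_k^r)$ along all admissible sequences is equivalent to growth $o(|w|^r)$. In contrast, $d_{k+1}=O(d_k^r)$ implies no prescribed modulus, even in the plane.

## 1. Introduction

Let $H$ be a real Hilbert space and $T:H\to2^H$ a maximal monotone operator whose solution set $\bar Z=T^{-1}0$ is nonempty. We write $d(z)$ for the distance from $z$ to $\bar Z$, $\bar z$ for the nearest point of $\bar Z$, and $B(z,R)$ for the open ball.

Given positive numbers $c_k$, put $P_k=(I+c_kT)^{-1}$. Both $P_k$ and $I-P_k$ are nonexpansive, and

$$d(P_kz)^2+|z-P_kz|^2\le d(z)^2 \tag{1.1}$$

(Rockafellar 1976, Prop. 1). The exact proximal point algorithm (PPA) is the iteration $z^{k+1}=P_kz^k$. Luque (1984) studied its approximate form under the criterion

$$|z^{k+1}-P_kz^k|\le\varepsilon_k\min\{1,|z^{k+1}-z^k|^r\},\qquad \varepsilon_k\ge0,\quad\sum_k\varepsilon_k<\infty. \tag{$A_r$}$$

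Throughout, $r\ge1$. An *$(A_r)$-sequence* is a sequence satisfying this criterion for some summable $\{\varepsilon_k\}$. For such a sequence we put

$$d_k=d(z^k),\qquad p^k=P_kz^k,\qquad w^k=c_k^{-1}(z^k-p^k)\in Tp^k,\qquad e^k=z^{k+1}-p^k .$$

Several results assume that

$$0<c_-\le c_k\le c_+<\infty\qquad\text{for all }k. \tag{C}$$

**Theorem 1.1** (Rockafellar 1976, Th. 1). *Under (C), every $(A_r)$-sequence converges weakly to a point of $\bar Z$, and $z^{k+1}-z^k\to0$ and $w^k\to0$ in norm.*

A *modulus* is a function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)\to\varphi(0)=0$ as $t\to0$. Luque's general growth condition asks for a modulus $\varphi$ and a $\delta>0$ such that

$$w\in Tz,\quad |w|<\delta\quad\Longrightarrow\quad d(z)\le\varphi(|w|). \tag{G}$$

For $\varphi(t)=at^s$ he obtained linear convergence when $s=1$, and order at least $\min\{r,s\}$ when $s\ge1$. For the exact algorithm he also obtained a sublinear estimate when $s<1$, and termination when $\varphi=0$. Later sufficient conditions of this kind, and sharper estimates, are due to Leventhal (2009), Li and Mordukhovich (2012), Bolte et al. (2017) and Liao, Ding and Zheng (2024), among others.

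Less is known about necessity. Luque observed that strong convergence can occur without (G). His Theorem 4.1 excludes linear convergence, short of termination, under the strong hypothesis that $d(z)/|w|\to\infty$ along the whole graph as $w\to0$. Luke, Teboulle and Thao (2020) derive a linear error bound from linear convergence with a common constant near the solutions. Bauschke et al. (2016) characterize termination for even convex functions on the line. For linear iterations, the uniform boundedness principle yields dichotomies between uniform and arbitrarily slow convergence (Bauschke, Deutsch and Hundal 2009; Badea, Grivaux and Müller 2012).

These results do not say what follows when each individual run of a nonlinear PPA is eventually fast. We show that the answer is governed by the exponent $r$ in the stopping criterion. Define

$$s(r)=\begin{cases}r/2,&1\le r\le2,\\[2pt] \dfrac{\sqrt{1+4r}-1}{2},&r\ge2.\end{cases} \tag{1.2}$$

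When (G) fails, (C) holds, and $\bar Z$ is bounded and finite-dimensional, the best speed that all sequences can have is as follows.

| Criterion | Best speed without (G) |
|---|---|
| $(A_r)$, $1\le r<2$ | $O(k^{-r/(2-r)})$ |
| $(A_2)$ | linear |
| $(A_r)$, $r>2$ | order $s(r)$ |
| exact algorithm | termination |

The lower bounds are proved in §2, and the matching examples in §§3–4. For Rockafellar's relative criterion, $r=1$, the result says that convergence like $o(1/k)$ of all sequences forces (G), while $O(1/k)$ does not. For large $r$, the order $r$ available with a growth condition falls to about $\sqrt r$ without one. In §5 we find the speed at which power growth, and not merely (G), becomes necessary.

We write $\alpha_k\lesssim\beta_k$ when $\alpha_k\le C\beta_k$ for all large $k$, where $C$ may depend on the sequence but not on $k$. The following estimates will be needed several times. Part (c) is Luque's argument, applied along one sequence.

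**Proposition 1.2.** *Let $\bar Z=\{0\}$, let (C) hold, and let $\{z^k\}$ be an $(A_r)$-sequence.*

*(a) We have $|e^k|\lesssim\varepsilon_k|w^k|^r$. Also $|w^k|\le2|w^j|$ whenever $k\ge j$ and $j$ is large.*

*(b) If $|w^k|\lesssim|e^{k-1}|$, then $d_{k+1}\lesssim\varepsilon_kd_k^r$.*

*(c) If $1\le s\le r$ and $|p^k|\le a|w^k|^s$ for all large $k$, then $d_{k+1}\lesssim d_k^s$. When $s=1$,*

$$d_{k+1}\le\big(a(a^2+c_-^2)^{-1/2}+o(1)\big)d_k .$$

*Proof.* (a) Since $\min\{1,t^r\}\le t$, we have $|z^{k+1}-z^k|\le2c_k|w^k|$ as soon as $\varepsilon_k\le\frac12$. This gives the first assertion.

The identity $p^k=P_{k+1}(p^k+c_{k+1}w^k)$ gives $|p^k-P_{k+1}p^k|\le c_{k+1}|w^k|$. As $I-P_{k+1}$ is nonexpansive, for large $k$

$$|w^{k+1}|\le|w^k|+|e^k|/c_{k+1}\le(1+C\varepsilon_k)|w^k| .$$

Summability of $\{\varepsilon_k\}$ gives the second assertion.

(b) By (a), $|w^{k+1}|\lesssim\varepsilon_k|w^k|^r$, so eventually $|w^{k+1}|\le|w^k|/2$. Since $z^j\rightharpoonup0$,

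$$d_{k+1}\le\sum_{j>k}|z^{j+1}-z^j|\lesssim|w^{k+1}|\lesssim\varepsilon_k|w^k|^r\lesssim\varepsilon_kd_k^r .$$

(c) Combine $d_{k+1}\le|p^k|+|e^k|$ with (a) and with (1.1), which reads $|p^k|^2+c_k^2|w^k|^2\le d_k^2$. ∎

## 2. Limits on the Speed of Convergence

In this section the parameters are arbitrary. In particular, letting $c_k\to\infty$ does not remove the obstruction.

**Theorem 2.1.** *Let $\bar Z$ be nonempty, bounded and finite-dimensional, and suppose that (G) fails. Let $r\ge1$, $s=s(r)$, and let $\{c_k\}$ be any positive sequence. Then some $(A_r)$-sequence satisfies*

$$\begin{aligned}
\limsup_k\ k^{r/(2-r)}d_k&>0&&\text{if }r<2,\\
\limsup_k\ d_k^{1/k}&>0&&\text{if }r=2,\\
\limsup_k\ d_k^{1/s^k}&>0&&\text{if }r>2.
\end{aligned} \tag{2.1}$$

*If the solution is unique, this sequence may start at any other point.*

The proof is a gliding hump construction. Its main step is to show that an error of the size of the product $d_{k+1}d_{k+2}$ can stall the algorithm for as long as we please.

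Fix $z^*$ in the relative interior of $\bar Z$, and fix $R>0$ such that $B(z^*,2R)\cap\operatorname{aff}\bar Z\subseteq\bar Z$. If the solution is unique, any $R$ will do. The two lemmas below use the hypotheses of the theorem.

**Lemma 2.2.** *There are $M>0$, unit vectors $u_i\rightharpoonup0$ and numbers $\tau_i\to0$ such that*

$$\langle w,u_i\rangle\le M\langle w,z-\zeta\rangle+\tau_i \tag{2.2}$$

*whenever $z\in B(z^*,R)$, $w\in Tz$ and $\zeta\in\bar Z\cap B(z^*,R)$.*

*Proof.* Since (G) fails, there are $\rho>0$ and $v_i\in Ty_i$ with $v_i\to0$ and $d(y_i)\ge\rho$. Put $u_i=(y_i-\bar y_i)/d(y_i)$. For every $z$ and $w\in Tz$, monotonicity gives

$$\langle w,y_i-\bar y_i\rangle\le\langle w,z-\bar y_i\rangle+\langle v_i,y_i-z\rangle,\qquad\langle w,z-\bar y_i\rangle\ge0 .$$

Therefore

$$\langle w,u_i\rangle\le\rho^{-1}\langle w,z-\bar y_i\rangle+|v_i|\big(1+\rho^{-1}|z-\bar y_i|\big). \tag{2.3}$$

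Pass to a subsequence with $\bar y_i\to y$ and $u_i\rightharpoonup u$. By (2.3), $\langle w,z-y-\rho u\rangle\ge0$ on the whole graph of $T$, so $y+\rho u\in\bar Z$ by maximality. The projection inequality gives $\langle u_i,y+\rho u-\bar y_i\rangle\le0$. In the limit $\rho|u|^2\le0$, so $u=0$.

Choose $\lambda\in(0,1)$ with $\lambda\operatorname{diam}\bar Z\le(1-\lambda)R$. Each $\zeta\in\bar Z\cap B(z^*,R)$ can be written as $\lambda\bar y_i+(1-\lambda)\zeta'$ with $\zeta'\in\bar Z$. Since $\langle w,z-\zeta'\rangle\ge0$,

$$\lambda\langle w,z-\bar y_i\rangle\le\langle w,z-\zeta\rangle .$$

Thus (2.3) implies (2.2) with $M=1/(\lambda\rho)$. ∎

**Lemma 2.3.** *Let $m\ge0$, $p\in H$ and $\eta>0$ satisfy*

$$|p-z^*|+\eta<R,\qquad8M\,d(p)\,d(P_mp)\le\eta,\qquad8M\,(2d(p)+\eta)\le1 .$$

*For every $N>m$ there is a unit vector $u$ such that the exact iterates starting from $z^m=p+\eta u$ satisfy $d(z^N)\ge\eta/3$.*

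*Proof.* Take $u=u_i$, and let $\zeta$ be the projection of $z^{m+1}$ onto $\bar Z$. By nonexpansiveness, $\zeta$ and all the iterates lie in $B(z^*,R)$. Apply (2.2) at $z^{k+1}$, multiply by $c_k$, and sum:

$$\langle z^m-z^N,u_i\rangle\le MD+\tau_i\sum_{k=m}^{N-1}c_k,\qquad D=\sum_{k=m}^{N-1}\langle z^k-z^{k+1},z^{k+1}-\zeta\rangle .$$

By (1.1), the first term of $D$ is at most $d(z^m)d(z^{m+1})$. Each later term is at most $\frac12(|z^k-\zeta|^2-|z^{k+1}-\zeta|^2)$, so the later terms add up to at most $\frac12d(z^{m+1})^2$. Hence

$$D\le2(d(p)+\eta)(d(P_mp)+\eta)\le2d(p)d(P_mp)+2\eta(2d(p)+\eta)\le\frac{\eta}{2M}.$$

The functionals $\langle\cdot,u_i\rangle$ tend to zero uniformly on the compact set $\bar Z\cup\{p\}$. So, as $i\to\infty$,

$$d(z^N)\ge\langle z^N-\overline{z^N},u_i\rangle\ge\eta-\eta/2-o(1).$$

Any large $i$ will do. ∎

*Proof of Theorem 2.1.* We first show that (2.1) holds for an eventually exact sequence such that $0<d_k\to0$ and

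$$|z^{k+1}-z^k|^r\lesssim d_{k+1}d_{k+2}. \tag{2.4}$$

For such a sequence $d_k$ is eventually nonincreasing, so

$$d_k-d_{k+1}\lesssim d_{k+1}^{2/r}. \tag{2.5}$$

If $r<2$, put $\mu=2/r-1$. By (2.5) and the mean value theorem, $d_{k+1}^{-\mu}-d_k^{-\mu}$ is bounded above, so $d_k\gtrsim k^{-1/\mu}$. If $r=2$, (2.5) gives $d_{k+1}\gtrsim d_k$. In both cases (2.1) follows.

If $r>2$, we claim that $d_k^r\lesssim d_{k+1}d_{k+2}$. When $d_{k+1}\le d_k/2$ this follows from (2.4). Otherwise, (2.5) at the next index gives $d_{k+2}\gtrsim d_{k+1}^{r/2}$, whence $d_{k+1}d_{k+2}\gtrsim d_k^{1+r/2}\ge d_k^r$. Now put

$$L_k=\log(1/d_k),\qquad Y_k=L_{k+1}+(1+s)L_k .$$

Since $r=s(1+s)$, the claim says that

$$Y_{k+1}\le sY_k+O(1). \tag{2.6}$$

As $s>1$, we get $L_k\lesssim s^k$, which gives (2.1).

Now fix $z^0\in B(z^*,R/2)\setminus\bar Z$. Such a point exists because $H$ is infinite-dimensional by Lemma 2.2. Suppose that no $(A_r)$-sequence starting at $z^0$ satisfies (2.1). Choose positive numbers $\gamma_n\le\min\{\frac12,\frac1{16M}\}$ with $\sum\gamma_n<R/2$. We construct a sequence in stages, making one error, of norm at most $\gamma_n$, in stage $n$.

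Stage $n$ begins with a finite segment whose last point is outside $\bar Z$. Continue it exactly. The resulting sequence violates (2.1), so $d_k\to0$, and either it reaches $\bar Z$ or it violates (2.4). In both cases the continuation contains a step $k$ with $z^k\notin\bar Z$ and

$$32Md_{k+1}\le1,\qquad8Md_{k+1}d_{k+2}\le\eta:=\gamma_n\Delta^r,\qquad\Delta:=\min\{1,|z^k-P_kz^k|\}>0 .$$

If $\bar Z$ is reached, we take for $k$ the last index outside $\bar Z$.

Lemma 2.3 applies with $m=k+1$ and $p=P_kz^k$, since $|p-z^*|+\eta\le|z^0-z^*|+\sum\gamma_n<R$. Choose $N>k+1$ with $1/\log N\le\eta/3$. Replace $z^{k+1}$ by the point $p+\eta u$ given by the lemma, and iterate exactly up to index $N$. This ends the stage.

Since $\eta\le\Delta/2$, the modified step has length at least $\Delta/2$. It therefore satisfies $(A_r)$ with $\varepsilon_k=2^r\gamma_n$. The stages together form an $(A_r)$-sequence with $d_N\ge1/\log N$ infinitely often. This sequence satisfies (2.1), a contradiction. ∎

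**Remark.** The tolerances were chosen during the construction. For $r>2$ they may instead be prescribed, provided they are positive and summable with $\log(1/\varepsilon_k)=O(k)$. Indeed, take $\eta=\min\{\gamma_n,2^{-r}\varepsilon_k\}\Delta^r$. The left side of (2.4) then acquires a factor $\varepsilon_k$, the term $O(1)$ in (2.6) becomes $O(k)$, and $L_k\lesssim s^k$ still follows.

**Remark.** Boundedness of $\bar Z$ cannot be dropped. Consider a function familiar from the theory of error bounds, $f(z)=\max\{0,|z|-z_1-1\}$ on $\mathbb R^2$. Outside $\bar Z$ we have $|\nabla f(z)|^2=2(1+f(z))/|z|$. Since $d(z)\ge f(z)/|\nabla f(z)|$, condition (G) fails along the unbounded curve $f=1$. But $|\nabla f|$ is bounded away from zero on bounded sets outside $\bar Z$. Under (C), every $(A_r)$-sequence therefore has $p^k\in\bar Z$ eventually, and converges with order at least $r$.

## 3. Linear, Superlinear and Finite Convergence

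We now show that Theorem 2.1 is sharp. In $H=\ell^2$, put $b_i=2^{-i}$ for $i\ge1$, and

$$\|z\|_1=\sum_i|z_i|,\qquad\|z\|_b=\sum_ib_i|z_i|\le|z| .$$

For $s>0$ define

$$F_s(z)=\frac{s}{1+s}\,\frac{\|z\|_b^{1+1/s}}{(1-\|z\|_1)^{1/s}}\quad\text{if }\|z\|_1\le\tfrac12,\qquad F_s(z)=+\infty\quad\text{otherwise}. \tag{3.1}$$

On its domain, $F_s(z)=\Phi(\|z\|_b,\|z\|_1)$, where $\Phi(\beta,\nu)$ is the perspective of a convex power, evaluated at $(\beta,1-\nu)$. On $[0,\infty)\times[0,\frac12]$ the function $\Phi$ is convex, continuously differentiable and nondecreasing in each variable. Thus $F_s$ is closed, proper and convex, and $0$ is its only minimizer.

The resolvents of $\partial F_s$ are soft thresholding maps. The idea that thresholding confines iterates in $\ell^2$ to finitely many coordinates, and so yields rates, appears in Bredies and Lorenz (2008) and Garrigos, Rosasco and Villa (2020). In our setting the thresholds vanish at the solution. This makes (G) fail, and it means that they must be compared with the errors.

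**Lemma 3.1.** *Let $w\in\partial F_s(p)$, and put*

$$\theta=\Big(\frac{\|p\|_b}{1-\|p\|_1}\Big)^{1/s},\qquad h=\frac{\theta^{1+s}}{1+s}.$$

*Then*

$$\langle w,x-p\rangle\le\theta(\|x\|_b-\|p\|_b)+h(\|x\|_1-\|p\|_1)\qquad\text{whenever }\|x\|_1\le\tfrac12 . \tag{3.2}$$

*There is $t\ge h$, with $t=h$ unless $\|p\|_1=\frac12$, such that for $c>0$ and $z=p+cw$,*

$$|p_i|=\big(|z_i|-c(\theta b_i+t)\big)_+\qquad\text{for all }i. \tag{3.3}$$

*The vector $p$ has finite support, and*

$$\tfrac12\theta^s\le\|p\|_b\le\theta^s,\qquad F_s(p)\le\theta^{1+s}\le2\langle w,p\rangle . \tag{3.4}$$

*Finally, $\partial F_s$ does not satisfy (G).*

*Proof.* The numbers $\theta$ and $h$ are the partial derivatives of $\Phi$ at $(\|p\|_b,\|p\|_1)$. Apply the subgradient inequality at $p+\lambda(x-p)$, bound both norms of this point by convexity, divide by $\lambda$, and let $\lambda\downarrow0$. This gives (3.2).

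Thus $p$ minimizes $\theta\|x\|_b+h\|x\|_1-\langle w,x\rangle$ on $\ell^1$ subject to $\|x\|_1\le\frac12$. Slater's condition holds, so the constraint has a multiplier $t-h\ge0$. Minimizing the Lagrangian one coordinate at a time gives

$$|w_i|\le\theta b_i+t,\qquad w_i=(\theta b_i+t)\operatorname{sign}p_i\quad\text{if }p_i\ne0 .$$

These relations imply (3.3) and $\langle w,p\rangle\ge\theta\|p\|_b$, and (3.4) follows. If $p\ne0$, then $t>0$, and the support of $p$ is finite because $w\in\ell^2$.

Lastly, let $p$ be one quarter of the $i$th unit vector. By convexity of $\Phi$, the $i$th unit vector multiplied by $\theta b_i+h$ is a subgradient at $p$. These subgradients tend to zero as $i\to\infty$, while $|p|=\frac14$. So (G) fails. ∎

For an $(A_r)$-sequence for $\partial F_s$, let $\theta_k,h_k,t_k$ be the numbers attached to $(p^k,w^k)$, and put $\beta_k=\|p^k\|_b$. Under (C), Theorem 1.1 and (3.4) show that $\theta_k\to0$.

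**Lemma 3.2.** *Under (C), every $(A_r)$-sequence for $\partial F_s$ satisfies*

$$|p_i^{k+1}|\le\big(|p_i^k|+|e^k|-c_-h_{k+1}\big)_+, \tag{3.5}$$

$$\beta_k-\beta_{k+1}\lesssim\theta_{k+1}+|e^k|, \tag{3.6}$$

$$|w^{k+1}|\lesssim\theta_{k+1}+h_{k+1}^{1/2}+|e^k| . \tag{3.7}$$

*Proof.* Inequality (3.5) follows from (3.3) and $z^{k+1}=p^k+e^k$. Since $\sum b_i=1$, the same two relations give

$$\beta_k-|e^k|\le\|z^{k+1}\|_b\le\beta_{k+1}+c_{k+1}(\theta_{k+1}+t_{k+1}).$$

If $t_{k+1}=h_{k+1}$, this yields (3.6). Otherwise $\|p^{k+1}\|_1=\frac12\ge\|p^k\|_1$, so $|p_i^{k+1}|\ge|p_i^k|$ for some $i$ in the support of $p^{k+1}$. Then (3.3) gives $c_{k+1}t_{k+1}\le|e^k|$, and (3.6) follows again.

For (3.7), apply (3.2) to $(p^{k+1},w^{k+1})$ with $x=p^k$. As $p^k-p^{k+1}=c_{k+1}w^{k+1}-e^k$,

$$c_{k+1}|w^{k+1}|^2\le|w^{k+1}||e^k|+\theta_{k+1}\big(c_{k+1}|w^{k+1}|+|e^k|\big)+\tfrac12h_{k+1}.$$

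Solving this quadratic inequality gives (3.7). ∎

**Theorem 3.3.** *Let $r\ge2$, $s=s(r)$ and $T=\partial F_s$, and let (C) hold. Then (G) fails, and every $(A_r)$-sequence converges strongly to $0$. If $r>2$, then $d_{k+1}\lesssim d_k^s$. If $r=2$, then $d_{k+1}\le qd_k$ for all large $k$, with some $q<1$ depending on the sequence.*

*Proof.* Here $s\ge1$ and $r=s(1+s)$, so (3.7) becomes

$$|w^k|\lesssim\theta_k+|e^{k-1}| .$$

If $\theta_k\le|e^{k-1}|$ for all large $k$, Proposition 1.2(b) gives the result. Otherwise there are arbitrarily large $k$ with

$$|e^{k-1}|<\theta_k . \tag{3.8}$$

For such $k$, Proposition 1.2(a) gives $|e^k|\le C\varepsilon_k\theta_k^r$. By (3.4) and (3.6), $\theta_k^s\le C(\theta_{k+1}+|e^k|)$. Since $r\ge s$ and $\varepsilon_k\to0$, the error term can be absorbed on the left, and we obtain

$$\theta_k^s\le C'\theta_{k+1},\qquad|e^k|\le C''\varepsilon_k\theta_{k+1}^{1+s}.$$

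The constants do not depend on $k$. So for $k$ large enough, (3.8) implies both $|e^k|<\theta_{k+1}$ and $|e^k|\le c_-h_{k+1}$. By induction these inequalities hold from some index on.

By (3.5), the supports of the $p^k$ are then contained in one finite set. Consequently $|p^k|\lesssim\beta_k\le\theta_k^s$, and (3.4) gives

$$|p^k|^{1+1/s}\lesssim\theta_k^{1+s}\le2|w^k||p^k| .$$

Thus $|p^k|\lesssim|w^k|^s\to0$, and Proposition 1.2(c) applies. ∎

The exact algorithm corresponds to $r=\infty$. There, even the strongest of Luque's conclusions is compatible with the failure of his weakest hypothesis.

**Theorem 3.4.** *Let $T=\partial(F_1+\|\cdot\|_b)$. Then $\bar Z=\{0\}$ and (G) fails. Nevertheless, if $\sum c_k=\infty$, the exact PPA reaches $0$ in finitely many steps from every starting point.*

*Proof.* Repeat the proof of Lemma 3.1, with $1+\theta$ as the first partial derivative. It shows that (G) fails, that $z^1$ has finite support, and that

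$$|z_i^{k+1}|\le(|z_i^k|-c_kb_i)_+ .$$

Each of the finitely many nonzero coordinates therefore vanishes after finitely many steps. ∎

**Remark.** The examples can be made finite and 1-Lipschitz by infimal convolution with $|\cdot|$. This adds the indicator of the closed unit ball to the conjugate, so it does not change $T^{-1}w$ for $|w|<1$. Under (C) we have $w^k\to0$, so the conclusions of this section and the next remain valid.

## 4. Sublinear Convergence

For $r<2$, a single threshold need not remove the preceding error. We compare accumulated errors with accumulated thresholds instead.

**Theorem 4.1.** *Let $1\le r<2$, $s=r/2$ and $T=\partial F_s$, and let (C) hold. Then (G) fails, and every $(A_r)$-sequence satisfies*

$$d_k=O\big(k^{-r/(2-r)}\big),$$

*with a constant depending on the sequence.*

*Proof.* Put $m_k=\theta_k^{(1+s)/2}$. Since $s<1$, for large $k$ we have $\theta_k\le m_k\le2\beta_k$, and (3.7) becomes

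$$|w^k|\lesssim m_k+|e^{k-1}| .$$

If $m_k\le|e^{k-1}|$ for all large $k$, convergence is superlinear by Proposition 1.2(b).

Otherwise take a large $k$ with $|e^{k-1}|<m_k$. Then $|w^k|\le Cm_k$ and $|e^k|\le C\varepsilon_km_k$. Insert this in (3.6), and use $\theta_{k+1}\le2\theta_{k+1}^{1-s}\beta_{k+1}$. For $k$ large we get $\beta_k\le2\beta_{k+1}$. Hence $m_k\le C'm_{k+1}$, and so $|e^k|<m_{k+1}$. By induction, for all large $k$,

$$|w^k|^2\lesssim\theta_k^{1+s},\qquad0<\beta_k\le2\beta_{k+1},\qquad\beta_k-\beta_{k+1}\lesssim\theta_{k+1}+\varepsilon_k\beta_k . \tag{4.1}$$

We next improve the first of these bounds to $|w^k|\lesssim\theta_k$. The subgradient inequality gives

$$F_s(p^{j-1})-F_s(p^j)\ge c_j|w^j|^2-|w^j||e^{j-1}| .$$

Sum over $l<j\le k$, where $l$ is large. By Proposition 1.2(a), (3.4) and (4.1),

$$(k-l)|w^k|^2\le C\big(F_s(p^l)+|w^l|^2\big)\le C'\theta_l^{1+s}. \tag{4.2}$$

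Let $l$ be the largest index below $k$ with $\beta_l\ge2\beta_k$. Since $0<\beta_k\to0$, this index exists for large $k$ and tends to infinity with $k$. By (4.1), $\beta_j\le4\beta_k$ for $l\le j\le k$, so $\theta_j\le C\theta_k$ in this range. Summing the last inequality of (4.1) gives

$$\beta_k\le\beta_l-\beta_k\le C(k-l)\theta_k+C\beta_k\sum_{j\ge l}\varepsilon_j .$$

Thus $k-l\gtrsim\beta_k/\theta_k\gtrsim\theta_k^{s-1}$, and (4.2) yields $|w^k|\lesssim\theta_k$.

Since $r=2s$, Proposition 1.2(a) now gives $|e^k|\lesssim\varepsilon_k\beta_k^2$. Together with (4.1) and $\beta_{k+1}\theta_{k+1}\lesssim h_{k+1}$, this provides a constant $K$ such that, for all large $k$,

$$|e^k|\le K\varepsilon_k\beta_{k+1}^2,\qquad\beta_k^2\le(1+K\varepsilon_k)\beta_{k+1}^2+Kh_{k+1}. \tag{4.3}$$

Choose $k_0$ so large that (4.3) holds for $k\ge k_0$, and that the numbers

$$\gamma_k=2K\sum_{k_0\le j<k}\varepsilon_j$$

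never exceed $\min\{1,c_-/K\}$. Let $S$ be the finite support of $p^{k_0}$. We claim that

$$|p_i^k|\le\gamma_k\beta_k^2\qquad(i\notin S,\ k\ge k_0). \tag{4.4}$$

This is true at $k_0$. If it holds at $k$, then (4.3) gives

$$|p_i^k|+|e^k|-c_-h_{k+1}\le(\gamma_k+2K\varepsilon_k)\beta_{k+1}^2+(\gamma_kK-c_-)h_{k+1}\le\gamma_{k+1}\beta_{k+1}^2 .$$

By (3.5), it then holds at $k+1$.

From (4.4) and $\|p^k\|_1\le\frac12$ we get $\sum_{i\notin S}|p_i^k|^2\le\beta_k^2$. As $S$ is finite, $|p^k|\lesssim\beta_k$. By (3.4), $\langle w^k,p^k\rangle\gtrsim|p^k|^{1+1/s}$. So for some $\kappa>0$ and all large $k$,

$$d_k\ge\frac{\langle z^k,p^k\rangle}{|p^k|}\ge|p^k|+\kappa|p^k|^{1/s},\qquad d_{k+1}\le(1+C\varepsilon_k)|p^k| .$$

Put $\mu=1/s-1$. Since $p^k\to0$, these inequalities imply, for some $\kappa'>0$ and all large $k$,

$$d_{k+1}^{-\mu}\ge(1+C\varepsilon_k)^{-\mu}\big(d_k^{-\mu}+\kappa'\big).$$

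The product $\prod(1+C\varepsilon_k)$ converges, so $d_k^{-\mu}\gtrsim k$. Finally, $1/\mu=r/(2-r)$. ∎

## 5. Convergence of Order $r$

By Theorem 2.1, sufficiently fast convergence of all $(A_r)$-sequences forces (G) with some modulus. We now ask when it forces a power modulus.

**Theorem 5.1.** *Let $\bar Z=\{0\}$ and $r\ge1$, and let $\{c_k\}$ satisfy (C). The following are equivalent.*

*(i) For every $a>0$, (G) holds with $\varphi(t)=at^r$ and some $\delta>0$.*

*(ii) Every $(A_r)$-sequence satisfies $d_{k+1}=o(d_k^r)$.*

*Proof.* The implication from (i) to (ii) is contained in Luque's estimates. Indeed, (i) and Proposition 1.2(a) give $d_{k+1}\le|p^k|+|e^k|=o(|w^k|^r)$, and $c_-|w^k|\le d_k$.

Suppose that (ii) holds and (i) fails. There are then $a>0$ and $v_i\in Ty_i$ with $0<|v_i|\le1$, $v_i\to0$ and $|y_i|\ge t_i:=a|v_i|^r$. Given an index $m$, put

$$x_i=t_i\frac{y_i}{|y_i|}+c_mv_i .$$

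Since $P_m(y_i+c_mv_i)=y_i$, we have $|P_mx_i-y_i|\le|y_i|-t_i$. Hence

$$x_i\to0,\qquad|P_mx_i|\ge t_i\ge a(a+c_+)^{-r}|x_i|^r . \tag{5.1}$$

We again proceed in stages $n=1,2,\dots$, each beginning with a segment that ends at a nonzero point. Continue the segment exactly. By (ii), or because $0$ is reached, the continuation contains a step $k$ with

$$|P_kz^k|\le2^{-n}\Delta^r,\qquad\Delta:=\min\{1,|z^k|\}>0 .$$

Take $m=k+1$, and replace $z^{k+1}$ by an $x_i$ with $|x_i|\le2^{-n}\Delta^r$. This step has length at least $\Delta/2$ and satisfies $(A_r)$ with $\varepsilon_k=2^{r+1-n}$. End the stage with one exact step.

By (5.1), the resulting $(A_r)$-sequence violates (ii). ∎

If $o$ is replaced by $O$ in (ii), no prescribed modulus follows.

**Theorem 5.2.** *Let $r\ge1$, $a>0$ and $c_->0$, and let $\varphi$ be any modulus. There is a convex function $f:\mathbb R^2\to\mathbb R$, with unique minimizer $0$, such that $T=\partial f$ has the following two properties.*

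*(a) Condition (G) with modulus $\varphi$ fails for every $\delta>0$.*

*(b) For all bounded parameters $c_k\ge c_-$, every $(A_r)$-sequence satisfies $|p^k|\le a|w^k|^r$ for all large $k$. It therefore has the rates of Proposition 1.2(c) with $s=r$.*

*Proof.* We may assume that $a\le c_-/20$. Let $u,V_1,V_2$ have lengths $1,3,9$ and arguments $0^\circ,60^\circ,120^\circ$ respectively. Put $\alpha=a/(20\cdot9^{1+r})$ and

$$\sigma(w)=\max\{|w|,\langle V_1,w\rangle,\langle V_2,w\rangle\},\qquad g_0(w)=\frac{\alpha}{1+r}\,\sigma(w)^{1+r}.$$

Starting from $\rho_1=1$, choose $\delta_j\in(0,\rho_j/2)$ with $\varphi(2\delta_j)<\rho_j/2$, and set $\rho_{j+1}=\delta_j^{\,j}$. Define

$$g_j(w)=\rho_j(\langle u,w\rangle-\delta_j)\quad(j\ge1),\qquad g=\sup_{j\ge0}g_j,\qquad f=g^* .$$

The function $g$ is finite, convex and supercoercive, so $f$ is finite and $T^{-1}=\partial g$. For $|w|\le\delta_j$ we have $0\le g(w)\le\max\{g_0(w),\rho_{j+1}|w|\}$. Hence $g(w)=o(|w|)$ and $\bar Z=\partial g(0)=\{0\}$.

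If $w\ne0$ and $p\in\partial g(w)$, then

$$|p|\ge\frac{g(w)}{|w|}\ge\frac{\alpha}{1+r}|w|^r . \tag{5.2}$$

At $w=2\delta_ju$, the first inequality gives $|p|\ge\rho_j/2>\varphi(|w|)$. This proves (a).

Near any $w\ne0$, the function $g$ is the maximum of finitely many of the $g_j$. Each $p\in\partial g(w)$ therefore has the form

$$p=\lambda p_0+\mu u,\qquad0\le\lambda\le1,\quad\mu\ge0,\quad p_0\in\partial g_0(w),\quad|p_0|\le\frac a{20}|w|^r . \tag{5.3}$$

Here $\mu=0$ unless some $g_j$ with $j\ge1$ is active. In that case $\langle u,w\rangle>\delta_j$, and $\mu\le\rho_j$ for the least such $j$.

Consider an $(A_r)$-sequence. If $z^k=0$ for some large $k$, the sequence stays at $0$ by Proposition 1.2(a). Discarding initial terms, we may thus assume that $z^k\ne0$ and $0<|w^k|\le1$ for all $k$. By (5.2), $|e^k|\lesssim\varepsilon_k|p^k|$. So we may also assume that the angle between $z^{k+1}$ and $p^k$ is less than $2^\circ$, and we have

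$$|z^{k+1}|\gtrsim|p^k|\gtrsim|z^k|^r . \tag{5.4}$$

Call step $k$ *slow* if $|p^k|>a|w^k|^r$, and *free* if only $g_0$ is active at $w^k$. A free step is not slow. Since $\arcsin(1/20)<3^\circ$:

- at a slow step, the angle between $p^k$ and $u$ is less than $3^\circ$;
- at any other step, the angle between $w^k$ and $z^k$ is less than $3^\circ$.

Pairs of consecutive free steps occur arbitrarily late. To see this, suppose that step $k$ is not free, and let $i\ge1$ be the least active index other than $0$. Then $g_0(w^k)\le\rho_i|w^k|$, so by (5.3)

$$c_-\delta_i\le|z^k|\le C\rho_i^{1/r}. \tag{5.5}$$

For large $j$, let $k$ be the first index with $|z^k|<c_-\delta_j$. By (5.4), $|z^k|$ and $|z^{k+1}|$ are both at least a constant times $\delta_j^{r^2}$. This exceeds $C\rho_{j+1}^{1/r}$ when $j$ is large. So (5.5) is impossible for every $i$, and step $k$ is free. Then $|z^{k+1}|<|z^k|$, and step $k+1$ is free for the same reason.

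Since $3\cos70^\circ>1$,

$$\partial\sigma(w)\subseteq[V_1,V_2]\ \text{ if }\arg w\in[-10^\circ,130^\circ],\qquad\partial\sigma(w)=\{V_2\}\ \text{ if }\arg w\in[50^\circ,130^\circ]. \tag{5.6}$$

If no step is slow, (b) holds. After one slow step, (5.3), (5.6) and the angle estimates show that $\arg z^k$ stays in $[-5^\circ,125^\circ]$. Take a later pair of free steps $k,k+1$. By (5.6), $\arg p^k\in[60^\circ,120^\circ]$, and then $\arg p^{k+1}=120^\circ$. Thus $\arg z^{k+2}\in[118^\circ,122^\circ]$.

A step starting from a point $z$ in this last sector cannot be slow. A slow step has $\langle u,p\rangle>0$ and $\langle u,w\rangle>0$, whereas $\langle u,z\rangle<0$. Hence $\arg w\in[115^\circ,125^\circ]$, the step is free, and $\arg p=120^\circ$. The next iterate lies in the same sector, so no further step is slow. This proves (b). ∎

**Remark.** Take $r=1$ and $\varphi(t)=1/\log(1/t)$ near $0$. Then every $(A_1)$-sequence converges linearly, with an asymptotic factor that can be made as small as we wish, although $T^{-1}$ has no power growth of any exponent. The hypothesis of Luque's Theorem 4.1 therefore cannot be weakened to the mere failure of linear growth.
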